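\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Vol}{\mathrm{Vol}}

\title{Sharp Thresholds for Filtering Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mislabeled training examples can be detected by comparing them with their neighbors, provided that they are not too concentrated. For $n$ clean examples in $\R^D$ and corrupted examples at pairwise distance at least $s$, Bahri, Jiang and Gupta proved that $k$-NN recovers the Bayes label at margin $\Delta$ once $ns^D\gtrsim\Delta^{-2}\log n$. We show that the true threshold is $ns^D=\exp(-(t^*+o(1))\sqrt{\log n})$, where $(t^*)^2=\log\frac{1+2\Delta}{1-2\Delta}$. Filtering thus remains possible when almost all of the data is corrupted. We also determine the minimax margin for every $s$, and give matching risk bounds under Tsybakov's condition.
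\end{abstract}

\section{Introduction}
A classical way to clean a training set is to discard the examples that are outvoted by their neighbors \citep{wilson}. \citet{bahri} showed that this works well on learned representations. They analyzed it in a model where an arbitrary set $C$ of corrupted examples is added to $n$ clean ones. Their main theorem says that $k$-NN returns the Bayes label at every point of margin at least $\Delta$, with probability $1-\delta$, if
\begin{equation}\label{eq:old}
K_l\,\Delta^{-2}\log^2(1/\delta)\log n\;\le\;k\;\le\;K_u\min\{S_2(C)^D,\Delta^{D/\alpha}\}\,n .
\end{equation}
Here $S_2(C)$ is the smallest distance between two corrupted examples and $\alpha$ is a H\"older exponent. They asked for other ways to measure the difficulty of a corrupted set, and for both upper and lower bounds.

The key quantity is $m=nS_2(C)^D$, roughly the number of clean examples per corrupted one where the corruption is densest. Condition \eqref{eq:old} needs $m\gtrsim\Delta^{-2}\log n$. One might expect the problem to be hopeless for $m\ll1$, since the corrupted examples can then win every local vote. This is not so. A random sample contains rare, very tight clusters, and a separated set can contribute only one example to each of them.

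We contribute the following.
\begin{itemize}
\item A sharp threshold for fixed $\Delta$, including its constant (Theorem~\ref{thm:fixed}). It is attained by a new voting rule, which tolerates $e^{\Theta(\sqrt{\log n})}$ corrupted examples per clean one. Beyond the threshold no rule beats guessing.
\item The minimax margin for every separation, up to constants (Theorem~\ref{thm:rates}), attained without knowing the separation. Under Tsybakov's condition with exponent $\beta$ we bound the excess risk, with a matching lower bound when $\alpha\beta\le1$ (Theorem~\ref{thm:risk}).
\item A stronger guarantee for ordinary $k$-NN (Theorem~\ref{thm:knn}). It needs only $m\gtrsim1/\Delta$, which makes it minimax optimal for $m\ge\log n$. It fails for every $k$ when $m\ll1$.
\end{itemize}

We work with a more general measure $S_{q+1}(C)$, which lets corrupted examples come in clumps of size $q$. Table~\ref{tab} summarizes the case $q=1$. The main tool for the lower bounds is a coupling of two Poisson processes of different intensities whose difference is a separated set.

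\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Range of $m$ & Margin certified by \eqref{eq:old} & Minimax margin\\
\midrule
$m\ge L$ & $(L/n)^{\alpha/(2\alpha+D)}+\sqrt{L/m}$ & $(L/n)^{\alpha/(2\alpha+D)}+1/m$\\
$e^{-\sqrt L}\le m<L$ & none & $\log^2(e+L/m)/L$\\
$m<e^{-\sqrt L}$ & none & $1$\\
\bottomrule
\end{tabular}
\caption{\label{tab}Order of the margin at which the Bayes label is recovered, with $L=\log n$.}
\end{table}

\section{Related Work}
We first discuss models of label corruption, and then nearest neighbor theory and the tools that we borrow.

\subsection{Learning with corrupted labels}
{\bf Separated Corruption:} The closest work is that of \citet{bahri}, whose model and assumptions we adopt. \citet{shubham} recently used their guarantee, in its original form, to study subset selection under symmetries. We know of no earlier lower bound that depends on the separation.

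{\bf Random Noise:} \citet{gao}, \citet{reeve} and \citet{cannings} analyze nearest neighbor rules when labels are flipped independently, with probabilities that may depend on the class or on the features. These models do not cover examples that are placed after inspecting the clean data.

{\bf Bounded Budgets:} \citet{jia} certify $k$-NN against a bounded number of poisoned examples. For Lipschitz regression with $q$ poisoned responses, \citet{zhao} obtain the sup-norm rate $n^{-1/(D+2)}+(q/n)^{1/(D+1)}$ up to logarithms. The first two terms in Theorem~\ref{thm:rates} are the analogues of these, and their proofs are standard. Our contribution is the third term, which appears because the adversary's budget is only local.

\subsection{Nearest neighbor theory and couplings}
Rates for clean data are given by \citet{audibert} and \citet{cd14}. Our rule stops at the first significant vote, an idea that appears in the method of \citet{lepski} and in the adaptive nearest neighbor rule of \citet{balsubramani}. The size of the largest tight cluster in a random sample is a classical topic \citep{penrose}.

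\citet{angel} thin one Poisson process to another under a different constraint, namely that the thinning be deterministic. One of our couplings confines all discrepancies to subcritical clusters, in the spirit of disagreement percolation \citep{vdb}. The other divides by the probability that a site is still available, a device used in online contention resolution \citep{ezra}.

\section{Peeled Voting Algorithm}
Write $L:=\log n$. A \emph{cell of width $\sigma$} is a half-open cube of the grid $\sigma\mathbb Z^D$. Given $h>0$, the \emph{window} $W(x)$ is the cube of side $3h$ formed by the cell of width $h$ containing $x$ and the cells that touch it.

\begin{definition}[Peeled count]
Let $h/\sigma$ be an integer, and let $N_y(Q)$ be the number of observed examples with label $y$ in $Q$. For an integer $j\ge0$, set
\[
T_y(\sigma,j):=\sum_{Q\subset W(x)}\big(N_y(Q)-j\big)_+ ,
\]
where $Q$ ranges over the cells of width $\sigma$.
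\end{definition}

This is the number of votes for $y$ left after $j$ of them are removed from every cell. Depth $j=0$ gives the ordinary vote, while at large depths only crowded cells count. Algorithm~\ref{alg} returns the first significant verdict, starting from the finest cells and the largest depth. To filter a dataset, one discards the examples whose label differs from the output.

\begin{algorithm}[h]
\caption{Peeled Voting}\label{alg}
\begin{algorithmic}
\STATE \textbf{Inputs:} the sample, a query $x$, $n$, $h$, a set $\Sigma$ of widths, an integer handicap $b\ge0$
\FOR{$\sigma\in\Sigma$ in increasing order}
\FOR{$j=\lfloor L\rfloor,\dots,1,0$}
\STATE If some label $y$ \emph{wins}, meaning $\sqrt{T_y(\sigma,j+b)}>\sqrt{T_{1-y}(\sigma,j)}+8\sqrt{(j+1)L}$, return $y$.
\ENDFOR
\ENDFOR
\STATE Return $1$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
The clean sample consists of $n$ independent draws from a distribution $\F$ on $\X\times\{0,1\}$, where $\X\subset\R^D$ is compact. The features have law $\P_\X$ with density $p_\X$. We write $\eta(x)=\P(Y=1\mid X=x)$, and $\eta^*(x)=1[\eta(x)\ge\frac12]$ for the Bayes label. Let $B(x,r)$ be the closed Euclidean ball and $v_D$ the volume of the unit ball. The following assumptions are those of \citet{bahri}.

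\begin{assumption}[Regular support]\label{a1}
$\Vol(\X\cap B(x,r))\ge\omega v_Dr^D$ for all $x\in\X$ and $0<r<r_0$.
\end{assumption}
\begin{assumption}[Density lower bound]\label{a2}
$p_\X\ge p_0$ on $\X$.
\end{assumption}
\begin{assumption}[Smoothness]\label{a3}
$|\eta(x)-\eta(x')|\le C_\alpha|x-x'|^\alpha$ on $\X$, where $0<\alpha\le1$.
\end{assumption}

Fix positive $\omega,r_0,p_0,C_\alpha$, and let $\cP$ be the class of distributions satisfying these assumptions. For the lower bounds we suppose that the constants admit the uniform law on $[0,1]^D$, which is the only feature distribution they use. Positive constants $c,K,K_1,\dots$, and the meaning of ``large $n$'', depend only on the class unless we say otherwise.

A single close pair of corrupted examples makes $S_2(C)$ tiny. The next definition removes this fragility.

\begin{definition}[Spread]
For an integer $q\ge1$, let $S_{q+1}(C)$ be the smallest diameter of the features of $q+1$ examples of $C$, with $S_{q+1}(C)=\infty$ if $|C|\le q$. We call $C$ \emph{$(q,s)$-spread} if $S_{q+1}(C)\ge s$.
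\end{definition}

A \emph{$(q,s)$-adversary} sees the clean sample and adds a $(q,s)$-spread set $C$ of labeled examples, possibly at random. A \emph{rule} receives the union as an unordered multiset and outputs a classifier. It may be randomized and may know $n$, $q$ and $s$.

\begin{definition}
Let $\X^\Delta:=\{x\in\X:|\eta(x)-\frac12|\ge\Delta\}$. A classifier is \emph{$\Delta$-correct} if it equals $\eta^*$ everywhere on $\X^\Delta$.
\end{definition}

Filtering with a $\Delta$-correct classifier keeps an example in $\X^\Delta$ exactly when it carries the Bayes label, which is the guarantee of \citet{bahri}. Our first result locates the separation at which this guarantee stops being achievable. All proofs are in the Appendix.

\begin{theorem}[Sharp threshold for fixed $\Delta$]\label{thm:fixed}
Fix $q\ge1$, $\Delta\in(0,\frac12)$ and $t>0$. Define $s$ and $t^*$ by
\[
ns^D=e^{-t\sqrt{\log n}},\qquad t^*:=\sqrt{\frac1q\log\frac{1+2\Delta}{1-2\Delta}} .
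\]
\begin{itemize}
\item[(a)] Let $t<t^*$. Run Algorithm~\ref{alg} with $h=1/L$, $b=0$ and $\Sigma=\{\sigma\}$, where $\sigma$ is the largest of the numbers $h2^{-i}$ not exceeding $s/\sqrt D$. For $n\ge n_0(\cP,q,\Delta,t)$ and every $\F\in\cP$, with probability at least $1-1/n$ the output is $\Delta$-correct simultaneously for all $(q,s)$-spread $C$.
\item[(b)] Let $t>t^*$, and let $\F_\pm$ have uniform features on $[0,1]^D$ and $\eta\equiv\frac12\pm\Delta$. There are $(q,s)$-adversaries for $\F_+$ and $\F_-$ such that the total variation distance between the laws of the two observed samples tends to $0$. Hence every rule fails to be $\Delta$-correct with probability at least $\frac12-o(1)$ under one of them.
\end{itemize}
\end{theorem}

\begin{remark}
Informally, the constant arises as follows. The fullest cells hold $j\approx\sqrt L/t$ clean examples. Cells with $j$ clean examples of the Bayes label outnumber those with $j$ of the other label by the factor $(\frac{1+2\Delta}{1-2\Delta})^j$. By adding $q$ examples to every cell, the adversary multiplies the latter count by about $e^{qt\sqrt L}$. The two factors agree at $t=t^*$.
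\end{remark}

We now let the margin shrink, and allow $q$ and $s$ to depend on $n$ arbitrarily. Define
\begin{equation}\label{eq:psi}
m:=ns^D,\qquad \ell:=\log\Big(e+\frac Lm\Big),\qquad \psi:=\frac{q}{m+L/\ell^2}.
\end{equation}
Then $\psi\asymp q/m$ for $m\ge L$, and $\psi\asymp q\ell^2/L$ for $m<L$.

\begin{theorem}[Minimax rates for $\Delta$]\label{thm:rates}
There are $c,K>0$ such that the following holds for large $n$, all $1\le q\le n$ and all $s>0$. Let
\[
\Delta_n:=\min\Big\{1,\ \Big(\frac{\log n}n\Big)^{\frac\alpha{2\alpha+D}}+\Big(\frac qn\Big)^{\frac\alpha{\alpha+D}}+\psi\Big\}.
\]
\begin{itemize}
\item[(a)] Run Algorithm~\ref{alg} with the following parameters, none of which involves $s$:
\[
b=q,\qquad h=\max\{(L/n)^{\frac1{2\alpha+D}},(q/n)^{\frac1{\alpha+D}}\},\qquad\Sigma=\{h2^{-i}:0\le i\le4L\}.
\]
For every $\F\in\cP$, with probability at least $1-1/n$ the output is $K\Delta_n$-correct simultaneously for all $(q,s)$-spread $C$.
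\item[(b)] For every rule there are $\F\in\cP$ and a $(q,s)$-adversary under which the rule fails to be $c\Delta_n$-correct with probability at least $1/3$.
\end{itemize}
\end{theorem}

\begin{remark}
Take $q=1$. The rate for clean data is attainable if and only if $m\gtrsim(n/L)^{\alpha/(2\alpha+D)}$, whereas \eqref{eq:old} needs at least the square of this quantity. A margin tending to zero is attainable if and only if $m\ge e^{-o(\sqrt{\log n})}$.
\end{remark}

To pass from margins to risk we add the usual noise condition. The excess risk of a classifier $g$ is $\int|2\eta-1|\,1[g\ne\eta^*]\,d\P_\X$.

\begin{assumption}[Tsybakov's condition]\label{a4}
$\P_\X(\X\setminus\X^\Delta)\le C_\beta\Delta^\beta$ for all $\Delta>0$, where $\beta>0$.
\end{assumption}

\begin{theorem}[Minimax rates under Tsybakov's condition]\label{thm:risk}
Let $n$ be large, $1\le q\le n^{\alpha/(2\alpha+D)}$ and $s>0$. Let $\mathcal R_n$ be the minimax expected excess risk over all $\F\in\cP$ satisfying Assumption~\ref{a4} and all $(q,s)$-adversaries. Put $\epsilon_n:=\min\{1,n^{-\alpha/(2\alpha+D)}+\psi\}$.
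\begin{itemize}
\item[(a)] $\mathcal R_n\le K\epsilon_n^{1+\beta}$.
\item[(b)] If $\alpha\beta\le1$ and $C_\beta\ge(4D+1)c_0^{-\beta}$, where $c_0:=\min\{\frac14,\frac{C_\alpha}2\}$, then $\mathcal R_n\ge c\,\epsilon_n^{1+\beta}$.
\end{itemize}
\end{theorem}

\begin{remark}
For $\psi\lesssim n^{-\alpha/(2\alpha+D)}$ this is the clean rate of \citet{audibert}, with no logarithmic loss.
\end{remark}

\subsection{Impact of Spread on Ordinary $k$-NN}
As in \citet{bahri}, the $k$-NN prediction at $x$ is the majority label in the smallest closed ball around $x$ that holds at least $k$ observed examples.

\begin{theorem}[Ordinary $k$-NN]\label{thm:knn}
\leavevmode
\begin{itemize}
\item[(a)] There are $K_l,K_u>0$ such that, for $\F\in\cP$, $n\ge2$ and $\delta\in(0,1)$, the following event has probability at least $1-\delta$. For all $\Delta\in(0,\frac12]$ and all $(q,s)$-spread $C$, the $k$-NN classifier is $\Delta$-correct whenever
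\[
K_l\max\Big\{\frac{\log(n/\delta)}{\Delta^2},\frac q\Delta\Big\}\le k\le K_u\Delta^{D/\alpha}n
\qquad\text{and}\qquad m\ge\frac{K_lq}\Delta .
\]
\item[(b)] Let $m<1$ and $\F=\F_+$. Let $C$ be the $(1,s)$-spread set $s\mathbb Z^D\cap[0,1]^D$ with all labels $0$. With probability at least $1-m$, the prediction at the origin is wrong for every $k$.
\end{itemize}
\end{theorem}

In (a) the separation no longer restricts $k$. For $m\ge L$, a suitable $k$ therefore attains a margin of order $\Delta_n$, which is optimal. By (b), no choice of $k$, even a data-driven one, comes near the threshold of Theorem~\ref{thm:fixed}.

\section{Conclusions and Open Questions}
We have given matching upper and lower bounds for filtering under separated corruption, as asked for by \citet{bahri}. Ordinary $k$-NN is optimal when there are at least $\log n$ clean examples per corrupted one, and peeled voting is optimal throughout. The gains for small $m$ are asymptotic, and we make no claim about practical sample sizes.

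Our lower bounds let $C$ depend on the clean sample. It is open what the rates are when $C$ must be fixed in advance, or when the adversary flips existing labels instead of adding examples. We also have no matching lower bound in Theorem~\ref{thm:risk} for $\alpha\beta>1$.

\appendix
\section{Proofs of the Upper Bounds}
Let $A_y(\sigma,j)$ be the peeled count of the clean sample alone, and put $a_y(\sigma,j):=\E A_y(\sigma,j)$ and $w_j:=4\sqrt{(j+1)L}$. The threshold in Algorithm~\ref{alg} is $2w_j$. We omit $\sigma$ when it is clear. If $\sigma\le s/\sqrt D$, each cell holds at most $q$ corrupted examples, so
\begin{equation}\label{eq:sandwich}
T_y(j+q)\le A_y(j)\le T_y(j)\qquad(j\ge0).
\end{equation}
We always treat a query with $\eta(x)>\frac12$. The other case is symmetric, since the default output of the algorithm is never used.

\subsection{Supporting lemmas}
\begin{lemma}\label{lem:conc}
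Let $n$ be large, $n^{-1/D}\le h<r_0$ and $|\Sigma|\le5L$. With probability at least $1-1/n$,
\[
\big|\sqrt{A_y(\sigma,j)}-\sqrt{a_y(\sigma,j)}\big|\le w_j\quad\text{for all }x\in\X,\ y\in\{0,1\},\ \sigma\in\Sigma,\ j\ge0 .
\]
\end{lemma}
\begin{proof}
We use the inequality of \citet{mr}. Let $Z\ge0$ be a function of independent variables, and let $Z_i$ be its infimum over the $i$th variable. If $Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le aZ$, then for $z>0$
\[
\P(Z\ge\E Z+z)\le e^{-z^2/(2a(\E Z+z))},\qquad \P(Z\le\E Z-z)\le e^{-z^2/(2a\E Z+2z/3)} .
\]
For $a\ge1$, the choices $z=w(2\sqrt{\E Z}\pm w)$ give $\P(|\sqrt Z-\sqrt{\E Z}|>w)\le2e^{-w^2/(3a)}$. The lower tail is needed only for $w\le\sqrt{\E Z}$.

Take $Z=A_y(\sigma,j)$. Changing an example lowers $Z$ by at most one, and only if it is one of $N>j$ examples with label $y$ in a cell of the window. Since $N\le(j+1)(N-j)$, we may take $a=j+1$. Each inequality in the lemma thus fails with probability at most $2n^{-5}$.

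Every window $W(x)\supset B(x,h)$ has mass at least $ch^D$, and every point lies in at most $3^D$ windows. So there are at most $Kn$ distinct windows. The counts vanish for $j\ge n$, and a union bound finishes the proof.
\end{proof}

Let $H_j(u):=\E(N-j)_+$ for $N\sim\mathrm{Bin}(n,u)$. The next lemma says how much extra mass pays for one extra level of peeling.

\begin{lemma}\label{lem:bin}
Let $0<u\le1$ and $j+1\le n/2$.
\begin{itemize}
\item[(i)] If $j\theta\ge1+\log\big(2+\frac{2(j+2)}{nu}\big)$, then $H_{j+1}(u)\ge e^\theta H_j(e^{-\theta}u)$.
\item[(ii)] If $j\ge4nu$, then $H_j(u/2)\le2^{-j/2}H_j(u)$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\rho(u):=H_{j+1}(u)/H_j(u)$ and $p_i:=\P(N=i)$. Differentiation gives
\[
uH_j'(u)=\E[N1[N>j]]=H_j(u)+j\P(N>j).
\]
Since $\P(N>j)=H_j(u)-H_{j+1}(u)$, this reads
\begin{equation}\label{eq:elastic}
\frac{d\log H_j(u)}{d\log u}=1+j(1-\rho(u)).
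\end{equation}
The ratio $\rho(u)$ is the mean of the increasing function $1-1/(i-j)$ under weights proportional to $(i-j)p_i$ on $i>j$. These weights have a monotone likelihood ratio in $u$, so $\rho$ is nondecreasing.

(i) Write $\rho=\rho(u)$. Integrating \eqref{eq:elastic} over $[e^{-\theta}u,u]$ gives
\[
\log\frac{H_{j+1}(u)}{H_j(e^{-\theta}u)}\ge\theta+j\theta(1-\rho)-\log\frac1\rho .
\]
As $\log\frac1\rho\le(1-\rho)(1+\log\frac1\rho)$, it suffices to show that $1/\rho\le2+2(j+2)/(nu)$. We have $H_j=H_{j+1}+\P(N\ge j+2)+p_{j+1}$. The middle term is at most $H_{j+1}$, and
\[
p_{j+1}\le\frac{j+2}{(n-j-1)u}\,p_{j+2}\le\frac{2(j+2)}{nu}H_{j+1}.
\]

(ii) Here $u\le\frac18$, so $p_{i+1}/p_i\le nu/(j(1-u))\le\frac12$ for $i>j$. Since $H_{j+1}=\sum_{i>j}(i-j)p_{i+1}$, we get $\rho(u)\le\frac12$. Now integrate \eqref{eq:elastic} over $[u/2,u]$.
\end{proof}

We next sum over cells. Their masses may be very unequal, because the density has no upper bound and a cell may barely meet $\X$.

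\begin{lemma}\label{lem:gap}
There is $\kappa>0$ with the following property. Let $x\in\X$, $h<r_0$ and $\gamma>0$, and suppose that $\eta\ge e^\gamma(1-\eta)$ on $W(x)\cap\X$. Let $M:=(3h/\sigma)^D$ and $0<\xi\le\kappa n\sigma^D$. Suppose that integers $1\le d\le i$ satisfy $i+d+1\le n/2$ and
\begin{equation}\label{eq:cond}
i\ge4\xi,\qquad \frac{i\gamma}d\ge1+\log\Big(2+\frac{12e^\gamma i}\xi\Big),\qquad 2^{-i/2}\le\frac{\kappa\gamma}2 .
\end{equation}
Then
\[
a_0(i)\le e^{-\gamma/2}a_1(i+d),\qquad a_1(i+d)\ge\kappa Me^{-2\xi}\Big(\frac\xi{i+d+1}\Big)^{i+d+1}.
\]
\end{lemma}
\begin{proof}
For each of the $M$ cells $Q$ of the window, let $u_Q:=\P(X\in Q,Y=1)$. Then $\P(X\in Q,Y=0)\le e^{-\gamma}u_Q$. By Assumption~\ref{a1}, $\X$ fills at least a fraction $2\kappa_1:=\omega v_D/3^D$ of the window. So it fills at least a fraction $\kappa_1$ of each of at least $\kappa_1M$ cells. Set $\kappa:=\kappa_1\min\{1,p_0/2\}$. Then at least $\kappa M$ cells have $u_Q\ge u_*:=\xi/n$, and
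\begin{equation}\label{eq:good}
a_1(i+d)\ge\kappa MH_{i+d}(u_*).
\end{equation}
With $r=i+d+1$ we have $H_{i+d}(u_*)\ge\binom nru_*^r(1-u_*)^n\ge(\xi/r)^re^{-2\xi}$, which proves the second claim.

For $u\ge u_*/2$, apply Lemma~\ref{lem:bin}(i) $d$ times with $\theta=\gamma/d$. All depths $j$ involved satisfy $i\le j\le3i-2$, and all arguments are at least $e^{-\gamma}u_*/2$, so \eqref{eq:cond} supplies the hypothesis. We get $H_i(e^{-\gamma}u)\le e^{-\gamma}H_{i+d}(u)$. Use this with $u=\max\{u_Q,u_*/2\}$, and then use Lemma~\ref{lem:bin}(ii) and \eqref{eq:good}:
\[
e^\gamma a_0(i)\le a_1(i+d)+MH_{i+d}(u_*/2)\le\big(1+2^{-i/2}/\kappa\big)a_1(i+d)\le e^{\gamma/2}a_1(i+d).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}(a)}
Work on the event of Lemma~\ref{lem:conc}, and let $\eta(x)\ge\frac12+\Delta$. Fix $\gamma$ and $\varepsilon\in(0,1)$ with $qt^2<(1-\varepsilon)\gamma<\gamma<q(t^*)^2$. Since $h\to0$, we have $\eta\ge e^\gamma(1-\eta)$ on $W(x)\cap\X$ for large $n$. Put
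\[
\xi:=\kappa n\sigma^D\asymp e^{-t\sqrt L},\qquad j_0:=\lfloor(1-\varepsilon)\sqrt L/t\rfloor .
\]

For $j_0\le j\le L$, take $i=j-q$ and $d=q$ in Lemma~\ref{lem:gap}. In the middle condition of \eqref{eq:cond}, the left side is at least $(1-\varepsilon)\gamma\sqrt L/(qt)-O(1)$ and the right side is at most $t\sqrt L+O(\log L)$. So this condition holds for large $n$, as do the others. Hence $a_0(j-q)\le e^{-\gamma/2}a_1(j)$, and by \eqref{eq:sandwich},
\[
\sqrt{T_1(j)}-\sqrt{T_0(j)}\ge\sqrt{A_1(j)}-\sqrt{A_0(j-q)}\ge(1-e^{-\gamma/4})\sqrt{a_1(j)}-2w_j .
\]
In particular, label $0$ does not win at any depth in $[j_0,L]$. Moreover $M\ge n$ for large $n$, so Lemma~\ref{lem:gap} gives
\[
a_1(j_0)\ge cn\exp\big(-(j_0+1)(t\sqrt L+O(\log L))\big)=n^{\varepsilon-o(1)} .
\]
Since $w_{j_0}=O(L)$, label $1$ wins at depth $j_0$. The algorithm therefore returns $1$. \qed

\subsection{Proof of Theorem~\ref{thm:rates}(a)}
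Put $\Delta:=K\Delta_n$, where $K$ is chosen last. We may assume $\Delta\le\frac12$, since otherwise $\X^\Delta$ is empty. Then $h^\alpha\le\Delta_n\le1/(2K)$, so $h<r_0$. Also $m\ge1/n$, since otherwise $\psi\ge1$. Hence $\Sigma$ has a largest element $\sigma_*\le s/\sqrt D$, and either $\sigma_*=h$ or $\sigma_*>s/(2\sqrt D)$.

Work on the event of Lemma~\ref{lem:conc}, and let $\eta(x)\ge\frac12+\Delta$. For large $K$ we have $\eta\ge\frac12+\frac\Delta2$ on $W(x)\cap\X$. Thus $a_0(\sigma,j)\le a_1(\sigma,j)$, and for $\sigma\le\sigma_*$ inequality \eqref{eq:sandwich} gives
\[
\sqrt{T_0(j+q)}\le\sqrt{A_0(j)}\le\sqrt{A_1(j)}+2w_j\le\sqrt{T_1(j)}+2w_j .
\]
So label $0$ never wins at a width $\sigma\le\sigma_*$. It remains to find a depth at which label $1$ wins at width $\sigma_*$. Let $M=(3h/\sigma_*)^D$.

{\bf Case $m\ge L$.} We use depth $0$. Let $a:=n\P_\X(W(x))\ge cnh^D$. The choice of $h$ gives $L\le nh^{2\alpha+D}$ and $q\le nh^{\alpha+D}$, and in this case $q/m\le2\psi$. Therefore $w_0\le K_1\Delta_n\sqrt a$ and $qM\le K_1\Delta_na$. For large $K$,
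\[
w_0\le\Delta\sqrt a/200,\qquad qM\le\Delta a/32 .
\]
Write $A_y=A_y(0)$. From $a_1(0)+a_0(0)=a$ and $a_1(0)-a_0(0)\ge\Delta a$ we get $\sqrt{A_1}-\sqrt{A_0}\ge\Delta\sqrt a/4$ and $\sqrt a/2\le\sqrt{A_1}\le2\sqrt a$. Hence $A_1-A_0\ge\Delta a/8$, and
\[
\sqrt{T_1(q)}-\sqrt{T_0(0)}\ge\sqrt{A_1-qM}-\sqrt{A_0+qM}\ge\frac{\Delta a/16}{4\sqrt a}>2w_0 .
\]

{\bf Case $m<L$.} Let $\zeta:=2\alpha/(2\alpha+D)$. Since $nh^D\ge n^\zeta>L$, we have $\sigma_*<h$. Thus $cm\le n\sigma_*^D\le m$ and $M\ge n^\zeta/L$. The inequality $\log^2(e+z)\le2z$ for $z\ge1$ gives $m\le2L/\ell^2$, so
\begin{equation}\label{eq:big}
\tfrac12\ge\Delta\ge Kq\ell^2/(3L).
\end{equation}
We apply Lemma~\ref{lem:gap} with
\[
\gamma=\Delta,\qquad\xi=c_1m/8,\qquad i=\lceil c_1L/\ell\rceil,\qquad d=2q,
\]
where the constant $c_1\le\zeta/100$ is small enough that $\xi\le\kappa n\sigma_*^D$.

The hypothesis on $\eta$ holds because $\frac{1+\Delta}{1-\Delta}\ge e^\Delta$, and $i\ge4\xi$ because $m\le2L/\ell$. By \eqref{eq:big}, $c_1L/\ell\ge\frac23c_1Kq$. So for large $K$ we have $d\le i\le2c_1L/\ell$, and hence $i/\xi\le16e^\ell$. In the middle condition of \eqref{eq:cond}, the right side is then at most $8\ell$, while the left side is at least $c_1K\ell/6$. Finally, for large $K$ we have $i\gamma\ge1$ and $2^{-i/2}\le\kappa/(2i)$, which gives the last condition.

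Since $i+d+1\le3i$ and $3i/\xi\le e^{5\ell}$, the lemma yields
\[
a_1(i+2q)\ge\kappa Me^{-2\xi-15i\ell}\ge\kappa n^{\zeta-31c_1}/L\ge n^{\zeta/2}.
\]
At depth $j=i+q\le L$ we obtain
\[
\sqrt{T_1(j+q)}-\sqrt{T_0(j)}\ge\sqrt{A_1(i+2q)}-\sqrt{A_0(i)}\ge(1-e^{-\Delta/4})n^{\zeta/4}-O(L).
\]
By \eqref{eq:big} we have $\Delta\ge1/L$, so this exceeds $2w_j=O(L)$ for large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:risk}(a)}
If $m<L$, then $\psi\ge1/(2L)$, so $\Delta_n\asymp\epsilon_n$. By Theorem~\ref{thm:rates}(a), Algorithm~\ref{alg} has expected excess risk at most $2C_\beta(K\Delta_n)^{1+\beta}+1/n$, which suffices.

If $m\ge L$, use the majority label in $W(x)$ with $h=n^{-1/(2\alpha+D)}$. We may assume $\epsilon_n<1$. Let $a=n\P_\X(W(x))\ge cnh^D=ch^{-2\alpha}$. Since $q\le nh^{\alpha+D}$ and $q/m\le2\psi$, the window holds at most $K_1q(1+(h/s)^D)\le K_2a\epsilon_n$ corrupted examples.

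Suppose $u:=\eta(x)-\frac12\ge K_3\epsilon_n$ with $K_3$ large. The sum of $2Y-1$ over the clean examples in the window has mean at least $au$ and variance at most $a$. An error at $x$ forces this sum to be at most $au/2$. By Bernstein's inequality, this has probability at most $e^{-cau^2}\le e^{-c'u^2/\epsilon_n^2}$. Splitting $\X$ into dyadic ranges of $|\eta-\frac12|$ and using Assumption~\ref{a4}, we bound the expected excess risk by
\[
2C_\beta(K_3\epsilon_n)^{1+\beta}\Big(1+\sum_{i\ge0}2^{(i+1)(1+\beta)}e^{-c'K_3^24^i}\Big)\le K\epsilon_n^{1+\beta}.
\]
This proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:knn}}
(a) Let $\Lambda=\log(n/\delta)$, and let $n_B$ be the number of clean examples in a ball $B$. With probability at least $1-\delta$, all balls satisfy
\[
n_B\ge\tfrac12n\P_\X(B)-K_1\Lambda,\qquad\Big|\sum_{i\le n:\,X_i\in B}(Y_i-\eta(X_i))\Big|\le K_1\sqrt{n_B\Lambda}.
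\]
The first bound is the relative Vapnik--Chervonenkis inequality \citep[see][]{cd10}. The second is Hoeffding's inequality given the features, with a union bound over the at most $(n+1)^{D+1}$ subsets cut out by balls.

Let $\eta(x)\ge\frac12+\Delta$. Put $r_\Delta=c\Delta^{1/\alpha}$, with $c$ so small that $r_\Delta<r_0$ and $C_\alpha r_\Delta^\alpha\le\Delta/2$. For small $K_u$ and large $K_l$, the ball $B(x,r_\Delta)$ holds at least $k$ clean examples. So the $k$-NN ball $B$ has radius $r\le r_\Delta$.

Let $k'\ge k$ be the number of observed examples in $B$. The first bound gives $nr^D\le K_2k'$. Covering $B$ by cells of width $s/\sqrt D$, we see that its number of corrupted examples is at most
\[
K_3q(1+(r/s)^D)\le K_3q(1+K_2k'/m)\le\Delta k'/4
\]
for large $K_l$. In particular $n_B\ge7k'/8$. The sum of $2y-1$ over all examples in $B$ is therefore at least $\frac78\Delta k'-2K_1\sqrt{k'\Lambda}-\frac14\Delta k'$, which is positive for large $K_l$.

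(b) Let $B=B(0,r)$. Rounding coordinates down to multiples of $s$ maps $B\cap[0,1]^D$ into $B\cap C$. So $|B\cap C|\ge\P_\X(B)/s^D=n\P_\X(B)/m$. By \citet{daniels}, the empirical distribution function $G_n$ of $n$ independent uniform variables satisfies $G_n(u)<u/m$ for all $u\in(0,1]$ with probability $1-m$. Apply this to the variables $\P_\X(B(0,|X_i|))$. On the resulting event, the corrupted examples form a strict majority in every ball around the origin. \qed

\section{Proofs of the Lower Bounds}
Call two distributions \emph{$\varepsilon$-confusable} if their samples $S_+,S_-$ of size $n$ can be coupled so that, with probability at least $1-\varepsilon$, both $S_+\setminus S_-$ and $S_-\setminus S_+$ are $(q,s)$-spread. The differences are taken between multisets of labeled examples.

Given its own sample, an adversary can draw the other sample from the coupling, and add the missing examples if they are spread. On the good event both adversaries produce $S_+\cup S_-$. The two observed laws are then within total variation distance $\varepsilon$.

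\subsection{Poisson processes with a separated difference}
For $s\le1$, partition $[0,1]^D$ into cells of width $\sigma=1/\lfloor1/s\rfloor\in[s,2s]$, and join two cells if their closures meet. This graph has at most $n/m$ vertices and degree at most $d:=3^D-1$. The parities of the coordinates color it properly with $2^D$ colors. Points in distinct non-adjacent cells are at distance at least $s$.

Coupling the cells independently would put extra points in adjacent cells. The next lemma avoids this while keeping both marginals exactly product measures.

\begin{lemma}\label{lem:indep}
There are $c_*,K_*>0$, depending only on $D$, with the following property. Let $\mu,\nu$ be strictly positive laws on $\{0,\dots,J\}$ with $\nu\le A\mu$, where $A\ge1$. Suppose that $\nu$ is obtained from $\mu$ by moving $z$ to $z+1$ with probability $r(z)\le c_*A^{-K_*}$, where $r(J)=0$. Then there are random vectors $Z,Z'$ indexed by the cells, with i.i.d.\ $\mu$ and i.i.d.\ $\nu$ coordinates respectively, such that $Z'-Z$ is the indicator of an independent set.
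\end{lemma}
\begin{proof}
Define the decreasing sequence $\phi_1=1$, $\phi_{a+1}=(1+2^{d+1}A/\phi_a)^{-d}$. Choose $c_*,K_*$ so that $\phi_{2^D}\ge2c_*A^{-K_*}$ for all $A\ge1$.

Process the cells one at a time, in order of color. At cell $v$, draw $Z_v\sim\mu$ independently of the past. Call $v$ \emph{free} if no earlier neighbor has been incremented, and put
\[
f_v:=\P(v\text{ is free}\mid Z'_u,\ u<v).
\]
Set $Z'_v=Z_v+1$ with probability $1[v\text{ free}]\,r(Z_v)/f_v$, and $Z'_v=Z_v$ otherwise.

We show by induction on $v$ that $f_v\ge\phi_a$ when $v$ has color $a$. This makes the probability above at most $\frac12$. Given only $Z_v$ and $(Z'_u)_{u<v}$, the increment then has probability exactly $r(Z_v)$. So $Z'_v$ has law $\nu$ and is independent of $(Z'_u)_{u<v}$, as required.

If $a=1$, then $v$ has no earlier neighbor and $f_v=1$. Otherwise fix values $z_u$ of $Z'_u$ for $u<v$. For an independent set $I$ of earlier cells, the probability of seeing these values with exactly the cells of $I$ incremented is
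\[
w(I)=\prod_{u\in I}\frac{\mu(z_u-1)r(z_u-1)}{f_u}\prod_{u<v,\ u\notin I}\mu(z_u)\Big(1-1[u\text{ free under }I]\,\frac{r(z_u)}{f_u}\Big).
\]
A factor with $u\in I$ and $z_u=0$ is read as zero. The numbers $f_u$ depend on $z$ but not on $I$.

Let $u\in I$ be a neighbor of $v$. It has a smaller color, so $f_u\ge\phi_{a-1}$. Its factor in $w(I)$ is at most $\nu(z_u)/f_u\le A\mu(z_u)/\phi_{a-1}$, and its factor in $w(I\setminus\{u\})$ is at least $\mu(z_u)/2$. Removing $u$ affects at most $d$ other factors, and each keeps at least half of its value. Hence
\[
w(I)\le(2^{d+1}A/\phi_{a-1})\,w(I\setminus\{u\}).
\]
Removing the neighbors of $v$ one by one, we get
\[
\sum_Iw(I)\le(1+2^{d+1}A/\phi_{a-1})^d\sum_{I:\ v\text{ free under }I}w(I).
\]
This says that $f_v\ge\phi_a$.
\end{proof}

Below, $\Pi'$ and $\Pi$ are Poisson processes on $[0,1]^D$ with constant intensities $0<\lambda'\le\lambda\le n$, and $\gamma:=\log(\lambda/\lambda')$. Their means per cell are $u'=\lambda'\sigma^D$ and $u=\lambda\sigma^D\le2^Dm$. A coupling \emph{succeeds} if $\Pi'\subset\Pi$ and $\Pi\setminus\Pi'$ is $(1,s)$-spread.

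It is enough to couple the cell counts so that they differ by the indicator of an independent set. One then gives the shared points common uniform positions, and the extra points fresh ones.

\begin{lemma}\label{lem:all}
There is $c_D>0$ such that, for large $n$, if $s\le1$, $m\ge1/n$ and $\gamma\le c_D/(m+L/\ell^2)$, then some coupling succeeds with probability at least $1-2n^{-3}$.
\end{lemma}
\begin{proof}
Let $J:=\lceil K_1(m+L/\ell)\rceil$ with $K_1=2^De^2$. Then
\[
\frac J{eu}\ge e\Big(1+\frac L{m\ell}\Big)\ge\frac{e^\ell}\ell\ge e^{\ell/2}.
\]
So a cell count exceeds $J$ with probability at most $(eu/J)^J\le n^{-5}$. There are at most $n^2$ cells. At a total cost of $2n^{-3}$, we may therefore condition all counts of both processes to be at most $J$.

For $0\le\theta\le\gamma$, let $\mu_\theta$ be the law of a Poisson variable $N$ of parameter $u'e^\theta$, conditioned on $N\le J$. Then $\mu_\theta\le A\mu_0$ with $A:=e^{\gamma J}$. Since $\E_\theta N\le u'e^\theta$ and $i\mu_\theta(i)=u'e^\theta\mu_\theta(i-1)$,
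\[
0\le\frac d{d\theta}\mu_\theta(N>z)=\sum_{i\le z}(\E_\theta N-i)\mu_\theta(i)\le u'e^\theta\mu_\theta(z).
\]
Hence
\[
r(z):=\frac{\mu_\gamma(N>z)-\mu_0(N>z)}{\mu_0(z)}\in[0,\gamma uA],\qquad r(J)=0 .
\]
Comparing tails shows that moving $z$ to $z+1$ with probability $r(z)$ turns $\mu_0$ into $\mu_\gamma$, provided that $r\le1$.

Since $m\ge1/n$ we have $\ell\le2L$. So $J\le K_2\ell(m+L/\ell^2)$ and $A\le e^{K_2c_D\ell}$. Also, using $e^\ell=e+L/m$,
\[
\gamma u\le2^Dc_D\min\{1,m\ell^2/L\}\le K_3c_De^{-\ell/2}.
\]
Thus $rA^{K_*}\le K_3c_D\exp(-\ell/2+(K_*+1)K_2c_D\ell)\le c_*$ for small $c_D$. Lemma~\ref{lem:indep} now applies.
\end{proof}

This argument loses a constant factor. For the sharp threshold we treat whole groups of cells together.

\begin{lemma}\label{lem:sharp}
Fix $t>0$ and $0<\gamma_0<\gamma_1<t^2$, and let $m=e^{-t\sqrt L}$. Uniformly over $\gamma\in[\gamma_0,\gamma_1]$ and $\lambda\le n$, some coupling succeeds with probability $1-o(1)$.
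\end{lemma}
\begin{proof}
Declare each cell \emph{open} independently with probability $p:=1/(e^2d)$. A cell belongs to at most $(ed)^k$ connected sets of size $k$, and there are $n^{1+o(1)}$ cells. So with probability $1-o(1)$, every open component has at most $2L$ cells.

For large $n$, $P_u:=(\mathrm{Poi}(u)-(1-p)\delta_0)/p$ is a probability law, with
\[
P_u(0)=1-O(m),\qquad P_u(i)=\frac{e^{-u}u^i}{p\,i!}\quad(i\ge1).
\]
Give the closed cells count $0$ in both processes. Give the open cells i.i.d.\ $P_{u'}$ counts in $\Pi'$ and i.i.d.\ $P_u$ counts in $\Pi$. Both marginals are then correct. We couple different components independently, and aim for at most one extra point in each.

Consider a component with $k\le2L$ cells. For $z\in\mathbb Z_{\ge0}^k$, write $|z|=\sum_iz_i$. Under either product law, raising one coordinate by one multiplies the probability by at most $K_1m$. Fix $\varepsilon>0$ with $(1+\varepsilon)\gamma_1<t^2$, and let $J:=\lceil(1+\varepsilon)\sqrt L/t\rceil$. The event $|z|>J$ has probability at most
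\[
\sum_{g>J}(K_1km)^g\le n^{-1-\varepsilon+o(1)}.
\]
At a total cost of $o(1)$ over all components, we may condition on $|z|\le J$. Let $\mu$ and $\nu$ be the conditioned laws for $\Pi'$ and $\Pi$. Since $km\to0$, we have $\nu(z)/\mu(z)=(1+o(1))e^{\gamma|z|}$ uniformly in $z$. Thus, for large $n$, all $z\ne0$ and all unit vectors $e_i$,
\begin{equation}\label{eq:tree}
\nu(z)\ge\mu(z),\qquad\nu(z+e_i)\le2K_1me^{\gamma_1J}\mu(z)\le\frac{\mu(z)}{2k}.
\end{equation}
The last step is where $(1+\varepsilon)\gamma_1<t^2$ is used.

Make $\{z:|z|\le J\}$ a tree rooted at $0$, in which the parent of $z$ is obtained by lowering its first nonzero coordinate by one. For $z\ne0$, let $f(z)\ge0$ be the total of $\nu-\mu$ over $z$ and its descendants. Put mass $f(z)$ on the pair $(\mathrm{parent}(z),z)$. For every $z$, put mass
\[
\mu(z)-\sum_{z'\text{ child of }z}f(z')
\]
on the pair $(z,z)$. The two marginals are $\mu$ and $\nu$.

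It remains to check that the diagonal masses are nonnegative. At the root the mass equals $\nu(0)$. A vertex $z\ne0$ has at most $k^g$ descendants in generation $g$, and by \eqref{eq:tree} each has $\nu$-mass at most $(2k)^{-g}\mu(z)$. So the subtracted sum is at most $\sum_{g\ge1}2^{-g}\mu(z)=\mu(z)$.
\end{proof}

\subsection{Samples of size exactly $n$}
A rule may know $n$, so we have to remove the Poisson fluctuation of the sample size. Recall that $\F_\pm$ have uniform features and $\eta\equiv\frac12\pm\Delta$.

\begin{lemma}\label{lem:conf}
Fix $\varepsilon>0$. In each of the following cases, $\F_+$ and $\F_-$ are $\varepsilon$-confusable.
\begin{itemize}
\item[(i)] $n\ge n_0(\varepsilon,D)$, $s\le1$, $q\le n$, and $n^{-2/5}\le\Delta\le c\min\{1,\psi\}$ for a suitable $c=c(\varepsilon,D)>0$.
\item[(ii)] $m=e^{-t\sqrt L}$ with $t>t^*$, and $n\ge n_0(\varepsilon,D,q,\Delta,t)$.
\end{itemize}
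In these cases, any two distributions with uniform features whose regression functions satisfy $\eta_\pm\in[\frac14,\frac34]$ and $\|\eta_+-\eta_-\|_\infty\le\Delta$ are also $\varepsilon$-confusable.
\end{lemma}
\begin{proof}
In (i) we may assume $m\ge1/n$. Indeed, increasing $s$ until $m=1/n$ only restricts the adversary, and it leaves $\min\{1,\psi\}=1$.

Draw $N_1\sim\mathrm{Bin}(n,\frac12+\Delta)$ and put $N_0=n-N_1$. With probability $1-o(1)$ we have $|N_1-\E N_1|\le L\sqrt n$. Fix such a value, so that $\Delta n\le N_1-N_0\le3\Delta n$. We first couple uniform samples $U',U$ of sizes $N_0,N_1$ so that, with probability at least $1-\varepsilon/3$, $U'\subset U$ and $U\setminus U'$ is $(q,s)$-spread.

{\bf Step 1: Poisson parts.} For constants $\theta,K_0>0$, let
\[
\lambda'=N_0-\theta n,\qquad\lambda=N_1-\theta n-K_0\sqrt n .
\]
In (i), take $\theta=\frac18$ and $c\le\min\{\frac18,\frac{c_D}{15}\}$, so that $0\le\log(\lambda/\lambda')\le15\Delta\le c_D\psi$. In (ii), take $\theta<\frac12-\Delta$ so small that the limit of $\log(\lambda/\lambda')$ is below $qt^2$.

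Interpolate geometrically from $\lambda'$ to $\lambda$ in $q$ steps, and glue the couplings of Lemma~\ref{lem:all} in case (i), or of Lemma~\ref{lem:sharp} in case (ii). A union of $q$ sets that are $(1,s)$-spread is $(q,s)$-spread, by the pigeonhole principle. So with probability $1-o(1)$, $\Pi'\subset\Pi$ and $\Pi\setminus\Pi'$ is $(q,s)$-spread. Let $E$ be the event that this holds and that both sizes are within $K_0\sqrt n/2$ of their means. By Chebyshev's inequality, $\P(E^c)\le8/K_0^2+o(1)$.

{\bf Step 2: topping up.} Condition on $(\Pi',\Pi)$ in $E$. Let $Z$ consist of $N_0-|\Pi'|\ge\theta n/2$ fresh uniform points, and put $U'=\Pi'\cup Z$. The set $\Pi\cup Z$ still lacks
\[
R:=N_1-N_0-|\Pi|+|\Pi'|\in[0,2K_0\sqrt n]
\]
points. We add them one at a time, each uniform on the part of the cube that is not blocked. A location $x$ is \emph{blocked} if $B(x,s)$ contains at least $q$ points among $\Pi\setminus\Pi'$ and the points added so far.

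Let $\Xi$ be the added set and $U=\Pi\cup Z\cup\Xi$. By construction, $U\setminus U'$ is $(q,s)$-spread. It has at most $3\Delta n$ points, so by Markov's inequality the blocked volume never exceeds
\[
v:=3v_D\Delta m/q .
\]
In (i) we have $v\le3v_Dc$, because $\psi\le q/m$. In (ii) we have $v\to0$. We may thus assume $v\le\frac12$.

{\bf Step 3: the added points are hidden by $Z$.} Let $g$ be the joint density of the $R$ points of $\Xi$. Each has conditional density at most $(1-v)^{-1}$ given its predecessors. So the marginal of $g$ on any $T$ coordinates is at most $(1-v)^{-T}$.

List the $M:=|Z|+R$ points of $Z\cup\Xi$ in random order. The list has density $G(x)=\E_\iota\, g(x_{\iota(1)},\dots,x_{\iota(R)})$, where $\iota$ is a uniform injection into $\{1,\dots,M\}$. Let $T$ be the size of the overlap of the ranges of two independent injections $\iota,\iota'$. Integrating first over the coordinates used only by $\iota'$, we get
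\[
\int G^2\le\E(1-v)^{-T}\le\E(1+2v)^T\le\Big(1+\frac{2vR}M\Big)^R\le e^{16K_0^2v/\theta}.
\]
For the third inequality, expand $(1+2v)^T$ over subsets of the overlap, and note that $j$ given indices all lie in the range of $\iota'$ with probability at most $(R/M)^j$. Hence $Z\cup\Xi$ is within total variation distance $\tau:=(e^{16K_0^2v/\theta}-1)^{1/2}$ of $M$ fresh uniform points.

Completing a homogeneous Poisson process to a prescribed size with fresh uniform points, or subsampling it if it is too large, gives an i.i.d.\ uniform sample. Define $U',U$ arbitrarily off $E$. Their laws are then each within $\P(E^c)+\tau$ of the desired ones. Gluing on maximal couplings makes both laws exact, with total failure probability at most $3\P(E^c)+2\tau$. This is at most $\varepsilon/3$ if we take first $K_0$ large, then $c$ small in case (i), and then $n$ large.

{\bf Step 4: labels.} Given $N_1$, let $(V',V)$ be an independent copy of $(U',U)$. For the excluded values of $N_1$, use any coupling. Put
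\[
S_+=(U\times\{1\})\cup(V'\times\{0\}),\qquad S_-=(U'\times\{1\})\cup(V\times\{0\}).
\]
These are samples of size $n$ from $\F_+$ and $\F_-$. With probability at least $1-\varepsilon$, their differences are $(U\setminus U')\times\{1\}$ and $(V\setminus V')\times\{0\}$, and both are $(q,s)$-spread.

For the last claim, give each example $(x,y)$ a new label, equal to $1$ with probability
\[
\frac{\eta_+(x)+\eta_-(x)}2+(2y-1)\frac{\eta_+(x)-\eta_-(x)}{4\Delta}\in[0,1].
\]
Shared examples receive the same new label in both samples. Since $\E[2Y-1\mid X]=\pm2\Delta$, the new regression functions are $\eta_\pm$, and the differences remain spread.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:fixed}(b) and~\ref{thm:rates}(b)}
Theorem~\ref{thm:fixed}(b) follows from Lemma~\ref{lem:conf}(ii), since $\varepsilon$ is arbitrary.

For Theorem~\ref{thm:rates}(b), it suffices to treat the largest of the three terms in $\Delta_n$. Features are always uniform on the cube. Suppose that two $\frac13$-confusable distributions have opposite Bayes labels at a point where both have margin at least $\Delta$. Then every rule fails to be $\Delta$-correct with probability at least $\frac13$ under one of them.

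{\bf Third term.} If $\psi$ is the largest term, then $\psi\ge n^{-1/3}$. Also $s\le1$, since otherwise $\psi<q/n$. Apply Lemma~\ref{lem:conf}(i) with $\varepsilon=\frac13$ and $\Delta=c\min\{1,\psi\}$.

{\bf Second term.} Let $\rho=(q/n)^{1/(\alpha+D)}$ and $\eta_\pm(x)=\frac12\pm c(\rho^\alpha-|x|^\alpha)_+$, with $c\le\min\{C_\alpha,\frac16\}$. Use the same features in both samples and couple the labels maximally. The expected number of disagreements is at most $2cn\rho^{\alpha+D}=2cq$. So with probability at least $\frac23$ there are at most $q$ of them, and the distributions are $\frac13$-confusable. Both have margin $c\rho^\alpha$ at the origin.

{\bf First term.} Take $C=\emptyset$ and $\rho=(L/n)^{1/(2\alpha+D)}$. Let $x_1,\dots,x_N$ be the points of $\rho\mathbb Z^D\cap[0,1]^D$, so that $\log N\ge c'L$. Put
\[
\eta_i(x)=\tfrac12+c\rho^\alpha-2c(\rho^\alpha-|x-x_i|^\alpha)_+ .
\]
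For small $c$ these distributions lie in $\cP$. A $c\rho^\alpha$-correct classifier identifies $i$ through its values at the grid points. The Kullback--Leibler divergence from the $i$th sample law to the one with $\eta\equiv\frac12+c\rho^\alpha$ is at most $Kc^2n\rho^{2\alpha+D}=Kc^2L$. By Fano's inequality \citep[Chapter~2]{tsybakov}, identification fails for some $i$ with probability at least $1-(Kc^2L+\log2)/\log N$. This exceeds $\frac13$ for small $c$ and large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:risk}(b)}
Let $1/h$ be an integer and $\tau:=h\lceil h^{\alpha\beta-1}\rceil$. Then $\tau\le1$ and $h^{\alpha\beta}\le\tau\le2h^{\alpha\beta}$. Tile the slab $[0,\tau]\times[0,1]^{D-1}$ by cubes of side $h$, and let $\Gamma$ be the union of their boundaries. Let $\chi(x)\in\{\pm1\}$ be constant on each cube and equal to $1$ outside the slab. Take uniform features and
\[
\eta_\chi(x)=\tfrac12+c_0\,\chi(x)\,\mathrm{dist}(x,\Gamma)^\alpha\in[\tfrac14,\tfrac34].
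\]
This function is H\"older with constant $2c_0\le C_\alpha$. Since $\alpha\beta\le1$, the volume within distance $\rho$ of $\Gamma$ is at most
\[
\tau\min\{1,2D\rho/h\}+\min\{1,\rho\}\le(4D+1)\rho^{\alpha\beta}.
\]
Taking $\rho=(\Delta/c_0)^{1/\alpha}$ verifies Assumption~\ref{a4}. On each cube, the contributions to the excess risk of any classifier under the two signs add up to at least $ch^{\alpha+D}$. Over all $\tau h^{-D}$ cubes, this amounts to at least $ch^{\alpha(1+\beta)}$.

First take $C=\emptyset$ and $1/h=\lceil K_1n^{1/(2\alpha+D)}\rceil$. Two sample laws that differ in one sign have Kullback--Leibler divergence at most $Knh^{2\alpha+D}\le\frac12$ for large $K_1$, and so total variation distance at most $\frac12$. Averaging over the signs, as in Assouad's lemma \citep[Chapter~2]{tsybakov}, gives $\mathcal R_n\ge cn^{-\alpha(1+\beta)/(2\alpha+D)}$.

It remains to treat $\psi\ge n^{-\alpha/(2\alpha+D)}$. Then $\psi\ge n^{-1/3}$, and $s\le1$ because $\psi\ge q/n$. Let $\Delta=c\min\{1,\psi\}$ as in Lemma~\ref{lem:conf}(i) with $\varepsilon=\frac13$, and let $1/h=\lceil\Delta^{-1/\alpha}\rceil$. The choices $\chi\equiv1$ and $\chi\equiv-1$ on the slab give regression functions within $\Delta$ of each other, so the two distributions are $\frac13$-confusable. The two excess risks of any classifier add up to at least $ch^{\alpha(1+\beta)}$. Hence one of the two expected excess risks is at least $\frac c3h^{\alpha(1+\beta)}\ge c'\min\{1,\psi\}^{1+\beta}$. \qed

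\end{document}
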